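# Inverse-Loss Weights Are Optimal in First-Order Multi-Domain Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained on domains of different quality, classical theory weights each domain by the inverse of its noise variance. The inverse of its current loss is a common substitute. We ask which of the two a gradient method should prefer, and show that it should prefer the substitute. For one-pass Gaussian linear regression with arbitrary domain covariances and a sample size proportional to the dimension, we determine the smallest Bayes risk of *any* algorithm that observes mini-batch losses and gradients. The formula is asymptotically exact for all batch sizes. The lower bound allows unlimited memory, unlimited computation and adaptive sampling weights. It is attained, at all times at once, by a preconditioned gradient method whose loss weights converge to the inverse current losses. We also find the sharp worst-case cost of using inverse-noise weights, or any constant weights, in SGD on isotropic domains.

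## 1 Introduction

Large models are trained on mixtures of domains, and the trainer must decide how much to trust each one. Salmani, Worah, Razaviyayn and Mirrokni (2025) split this decision into *sampling weights*, which fix the composition of a batch, and *loss weights*, which scale each domain's gradient. Two choices of loss weights appear in their study of linear regression:

1. **Aitken weights** are the inverse noise variances. They give generalized least squares (GLS) and serve as the ideal.
2. **Inverse-loss weights** are the inverse losses of the current model. Their One-shot FGLS algorithm uses these to estimate the Aitken weights.

The current loss contains the model's own error as well as the noise, and their analysis treats this as a bias to be controlled. Yet in one of their experiments the exact Aitken weights perform poorly, which they attribute to the learning rate. This suggests a question. Once the learning rate, and indeed the whole optimizer, is chosen as well as possible, which loss weights are best?

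We answer it by solving the training problem over all first-order methods. Specifically:

- We compute the optimal risk of methods that see each batch through its losses and gradients (Theorem 3.1). In each domain's part of a batch, one example is worth the inverse of the *final* loss. Every other example is worth the inverse of the loss *when it was drawn*.
- We give a method that attains this risk, and prove that its loss weights converge to the inverse current losses (Theorem 3.1).
- We show that inverse-loss SGD with a deterministic preconditioner matches the optimum if each batch receives a bounded number of extra examples (Theorem 4.1).
- For isotropic domains whose initial loss is at most $\kappa$ times the noise, we find the worst-case sample overhead of other weights in tuned SGD. It is $(1+\kappa)^2/(4\kappa)$ for Aitken weights and $(1+o(1))\log\kappa/\log\log\kappa$ for the best constant weights (Theorem 5.2).

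In summary, the model's own error belongs in the weight.

**Related Work.** Inverse-variance weighting goes back to Aitken (1935). Salmani et al. (2025) show that weighted empirical risk minimization with their learned weights approaches GLS in the large-sample limit. Inverse-loss weights also arise from the uncertainty weighting of Kendall et al. (2018). Recent work compares upsampling with upweighting (T. Li et al., 2024), studies how often to update domain weights (Das et al., 2026), and analyzes per-domain learning rates for domains with orthogonal supports (J. Li et al., 2026).

The closest formulas come from on-line learning. Kinouchi and Caticha (1992) optimize over a family of memoryless updates, Opper (1998) studies Gaussian approximations of the posterior, and Manoel et al. (2017) analyze streaming message passing. Dividing the step size by the current loss is also standard in adaptive filtering (Mader et al., 2000). The single-domain isotropic case of our SGD recursion (4) is thus familiar, and Section 4 adapts the argument of Kalman (1960). These works concern learners that keep a restricted summary of the past.

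Classical oracle lower bounds allow arbitrary algorithms, but determine worst-case rates up to constants (Raginsky and Rakhlin, 2011; Agarwal et al., 2012). For regression, Sharan et al. (2019) restrict memory, and Braverman et al. (2020) count gradients of one fixed quadratic. Celentano et al. (2020) obtain exact constants for methods that multiply by a single i.i.d. design matrix a bounded number of times. To our knowledge, the exact risk of the mini-batch oracle, and its dependence on the batch size, are new even for one domain.

## 2 Problem Setup

In this section we specify the data, the information available to the trainer, and the scaling.

**Domains and Risk.** The shared parameter is $\theta_{\rm gt}\sim\mathcal N(0,I/d)$ in $\mathbb R^d$. An example from domain $i\in[K]$ has $x\sim\mathcal N(0,\Sigma_i)$ and $y=\theta_{\rm gt}^\top x+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma_i^2)$ and $\sigma_i>0$. The covariances may be singular and need not commute. Writing $\|e\|_Q^2=e^\top Qe$, the population loss of domain $i$ is
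$$\mathcal L_i(\theta)=\sigma_i^2+\|\theta-\theta_{\rm gt}\|_{\Sigma_i}^2 .$$
We measure error by $\|\theta-\theta_{\rm gt}\|_Q^2$, where $0\preceq Q\preceq I$. Taking $Q\propto\sum_i\pi_i\Sigma_i$ gives the excess risk on a test mixture $\pi$.

**Mixed Batches.** At step $t=0,\dots,T-1$, the trainer chooses a point $\theta_t$ and batch sizes $b_{t,i}\ge0$, which are the sampling weights. For a fresh batch $\mathcal B_t^i$ of $b_{t,i}$ examples from each domain, it observes
$$\hat L_{t,i}=\sum_{(x,y)\in\mathcal B_t^i}(\theta_t^\top x-y)^2,\qquad g_{t,i}=\sum_{(x,y)\in\mathcal B_t^i}(\theta_t^\top x-y)\,x .$$
It finally outputs $\theta_T$. Sums over $i$ at a given step run over the domains with nonempty batches.

**First-order Methods.** A *first-order method* chooses its points and batch sizes as arbitrary measurable functions of its past observations and independent randomness. It may know all $\Sigma_i$ and $\sigma_i$. The class includes one-pass SGD, Adam and quasi-Newton methods, with any weighting rule computed from these observations.

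A *linear method with loss weights* $w_{t,i}\ge0$ has the form
$$\theta_t=-\sum_{k<t}W_{t,k}\sum_iw_{k,i}\,g_{k,i},\tag{1}$$
where the matrices, weights and batch sizes are deterministic. This covers learning-rate schedules, momentum, averaging and preconditioning. Our weights are per example. Up to a common factor, they agree with those of Salmani et al. when $b_{t,i}\propto\pi_i$.

**Scaling.** We assume $d>\kappa>1$ and
$$\|\Sigma_i\|\le(\kappa-1)\sigma_i^2,\qquad \max\Big\{T,\sum_{t,i}b_{t,i}\Big\}\le n\le\alpha_0d .\tag{2}$$
The constants $C,c>0$, and those in $O(\cdot)$, depend only on $K,\kappa,\alpha_0$ and may change between lines.

## 3 Weights for First-Order Methods

We first describe the best achievable risk, and then a method that achieves it.

### 3.1 The Optimal Risk

Given the batch sizes, define positive definite matrices $M_t$ and losses $L_i(t)$ by
$$M_t^{-1}=dI+\sum_{k<t}\sum_i\left(\frac1{L_i(t)}+\frac{b_{k,i}-1}{L_i(k)}\right)\Sigma_i,\qquad L_i(t)=\sigma_i^2+\operatorname{tr}(\Sigma_iM_t).\tag{3}$$
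For each $t$ this is a fixed-point equation in $K$ unknowns, and it has a unique solution (Lemma A.3).

**Theorem 3.1 (Informal).** *Up to an error $O(\sqrt{\log d/d})$, the smallest risk of a first-order method at time $t$ is $\operatorname{tr}(QM_t)$. Algorithm 1 attains it for every $t$ and $Q$, and its loss weights converge to $1/L_i(t)$ in a batch-weighted mean square.*

The formal statement is Theorem A.8. Its lower bound holds for the realized batch sizes. Hence adaptive sampling weights cannot asymptotically beat the best deterministic schedule, and the joint choice of both kinds of weights reduces to minimizing $\operatorname{tr}(QM_T)$ in (3).

The proof rests on an exact identity. The loss and gradient of a batch of size $b$ are equivalent to a *single* example, drawn with probability tilted by $|\text{residual}|^{b-1}$. The tilt introduces a normalizing factor $\mathcal L_i(\theta_t)^{-(b-1)/2}$, which makes the posterior non-Gaussian. We cancel it by giving the trainer a hint, distributed as $\chi^2_{b-1}/\mathcal L_i(\theta_t)$. The posterior is then exactly Gaussian for every method. Conversely, we show that a trainer can simulate all the hints at a bounded total cost in relative entropy.

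### 3.2 An Optimal Method

**Algorithm 1.** Set $\theta_0=0$ and $P_0=dI$. For $t=0,\dots,T-1$:

1. Observe $\hat L_{t,i}$ and $g_{t,i}$ at $\theta_t$.
2. Set $\ell_i(t)=\sigma_i^2+\operatorname{tr}(\Sigma_iP_t^{-1})$, and draw independent $\lambda_{t,i}\sim\chi^2_{b_{t,i}-1}/\ell_i(t)$, where $\chi_0^2=0$.
3. Set $W_t=(P_t+\sum_i\lambda_{t,i}\Sigma_i)^{-1}$.
4. Find the weights from the linear system $\sigma_i^2\hat L_{t,i}\,w_{t,i}+\sum_j(g_{t,i}^\top W_tg_{t,j})\,w_{t,j}=\hat L_{t,i}$.
5. Update
$$\theta_{t+1}=\theta_t-W_t\sum_iw_{t,i}\,g_{t,i},\qquad P_{t+1}=W_t^{-1}+\sum_i\frac{g_{t,i}g_{t,i}^\top}{\sigma_i^2\hat L_{t,i}}.$$

Step 4 resembles a regularized Polyak step, and the preconditioner resembles full-matrix AdaGrad (Duchi et al., 2011). The algorithm knows the noise variances exactly, and its weights still track the inverse losses.

## 4 Weights for SGD

Algorithm 1 stores outer products of past gradients. A simpler method is *inverse-loss SGD*:
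$$\theta_{t+1}=\theta_t-\bar M_{t+1}\sum_i\frac{g_{t,i}}{\bar L_i(t)},\qquad \bar M_{t+1}^{-1}=\bar M_t^{-1}+\sum_i\frac{b_{t,i}\Sigma_i}{\bar L_i(t)}.\tag{4}$$
Here $\theta_0=0$, $\bar M_0=I/d$ and $\bar L_i(t)=\sigma_i^2+\operatorname{tr}(\Sigma_i\bar M_t)$. For isotropic domains $\bar M_{t+1}$ is a scalar learning rate. The weights are then those of One-shot FGLS without smoothing, with predicted losses in place of held-out estimates.

**Theorem 4.1 (Informal).** *Up to a factor $d/(d-\kappa+1)$, inverse-loss SGD has the smallest risk among all linear methods with any loss weights, for every $t$ and $Q$. With $\lceil\kappa-1\rceil$ extra examples in each nonempty $\mathcal B_t^i$, its risk is at most $\operatorname{tr}(QM_t)$ up to the same factor.*

Thus, when each domain's batch is large compared with $\kappa$, nonlinear processing and unlimited memory save only a small fraction of the data.

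## 5 Examples

We now solve the recursions for isotropic domains $\Sigma_i=C_iI$, the model used in the experiments of Salmani et al. Write $s_i=\sigma_i^2/C_i$ and take $Q=I$. Batch sizes are constant in time and fixed as $d\to\infty$.

### 5.1 The Effect of the Batch Size

**Corollary 5.1.** *Consider one domain with $s_1=s$ and batch size $b$. After $\alpha d$ examples, the optimal first-order risk converges to the unique $R\in(0,1]$ such that*
$$\alpha=(s+R)^{1/b}\int_R^1(s+x)^{1-1/b}\,\frac{dx}{x^2}.$$
*As $s\to0$, this risk tends to $(1-\alpha/b)_+^b$.*

In the low-noise limit, $b=1$ gives the least-squares error $(1-\alpha)_+$. Letting $b\to\infty$ gives $e^{-\alpha}$, the error of randomized Kaczmarz (Strohmer and Vershynin, 2009). The corollary gives the optimum for every batch size in between.

### 5.2 The Cost of Constant Weights

Fix a target risk $\varepsilon\in(0,1)$. For a given weighting, count the examples its best linear method needs to reach $\varepsilon$, and divide by the count for inverse-loss weights. We call the limit of this ratio as $d\to\infty$ the *overhead*.

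**Theorem 5.2.** *Take suprema over $K$, the batch sizes, all $s_i\ge1/(\kappa-1)$, and $\varepsilon$.*

*(a) The worst-case overhead of Aitken weights is $(1+\kappa)^2/(4\kappa)$. For each fixed $\varepsilon$, it is at least $\kappa\varepsilon/4$.*

*(b) The worst-case overhead of the best constant weights, tuned to the instance and to $\varepsilon$, is $(1+o(1))\log\kappa/\log\log\kappa$ as $\kappa\to\infty$.*

The experiment that prompted our question has $(s_1,s_2)=(1,1/5)$. With equal batch sizes, formula (9) below bounds its Aitken overhead by $32/27$, so the learning rate may well explain most of that observation. In general, however, no learning-rate schedule repairs the Aitken weights.

## 6 Future Work

Our lower bound uses Gaussian data, a single query per batch, and the scaling (2). Extending it to reused batches or to power-law spectra is a natural next step. Our methods use the covariances and noise levels, and we have not analyzed the cost of estimating them. Finally, Theorem 5.2 concerns linear methods on isotropic domains, and we leave the sharp overhead of constant weights for general covariances open.

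## 7 Conclusion

We determined the optimal risk of first-order training in multi-domain Gaussian regression. Averaging a batch into a gradient turns the model's current error into additional noise for all but one example. The optimal loss weights account for this noise, and so they are the inverse current losses.

## A Proofs

We divide the data of domain $i$ by $\sigma_i$. The noise variances become $1$ and the covariances become $A_i=\Sigma_i/\sigma_i^2$, with $\|A_i\|\le\kappa-1$. Losses and gradients are divided by $\sigma_i^2$, weights are multiplied by $\sigma_i^2$, and the iterates and the matrices $M_t,P_t$ are unchanged. Put $\mathcal F=\{Q,A_1,\dots,A_K\}$ and $B_t=\sum_ib_{t,i}$.

### A.1 Proofs of Theorem 3.1

Fix $\delta\in[d^{-1/2},1]$. Call an event *likely* if it fails with probability at most $Cd^Ce^{-c\delta^2d}$, with constants independent of $\delta$. An intersection of polynomially many likely events is likely. Besides Gaussian concentration for Lipschitz functions, we use four standard facts.

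- **(HW)** Hanson–Wright inequality. If $\xi$ is a centered Gaussian vector of dimension $O(d)$ with covariance of norm $O(1)$, and $\|J\|=O(1/d)$, then $\Pr(|\xi^\top J\xi-\mathbb E\,\xi^\top J\xi|>x)\le2e^{-cd\min(x,x^2)}$.
- **(An)** Anderson's inequality. Translating a symmetric convex set cannot increase its centered Gaussian measure.
- **(DV)** Donsker–Varadhan inequality. $\mathbb E'f\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log\mathbb E\,e^f$.
- **(Ch)** Let $X_j$ be conditionally $\chi^2_{k_j}$, where $k_j$ and $a_j\in[0,1]$ are predictable and $\sum_jk_j\le n$. It is likely that all partial sums of $a_j(X_j-k_j)$ are at most $\delta d$ in absolute value. This follows from the exponential supermartingale inequality with $\eta=\pm c\delta$, since $\mathbb E\,e^{\eta(\chi_k^2-k)}\le e^{2\eta^2k}$ for $|\eta|\le1/4$.

We first identify the law of one observation.

**Lemma A.1.** *Fix $\theta_{\rm gt}$, a query $\theta$, and a batch of size $b\ge1$ from a domain with covariance $A$. Put $e=\theta-\theta_{\rm gt}$, $\mathcal L=1+\|e\|_A^2$, $\tilde r=\hat L^{1/2}$ and $\tilde x=g/\tilde r$.*

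*(i) With respect to $\mathcal N(0,A)\otimes\mathrm{Leb}(0,\infty)$, and up to a factor depending only on $b$, the pair $(\tilde x,\tilde r)$ has density*
$$(\tilde r^2/\mathcal L)^{(b-1)/2}\exp\!\big(-\tfrac12(\tilde x^\top e-\tilde r)^2\big).$$

*(ii) The pair can be generated from independent $z\sim\mathcal N(0,I)$, $\epsilon\sim\mathcal N(0,1)$ and $\tilde r^2\sim\mathcal L\chi_b^2$ by*
$$r=z^\top A^{1/2}e-\epsilon,\qquad \tilde z=z+(\tilde r-r)A^{1/2}e/\mathcal L,\qquad \tilde x=A^{1/2}\tilde z.$$
*Moreover, $\|\tilde z-z\|^2\le2(\tilde r^2+r^2)/\mathcal L$.*

*Proof.* The residuals $r_j=x_j^\top e-\epsilon_j$ are i.i.d. $\mathcal N(0,\mathcal L)$. Gaussian conditioning gives $x_j=r_jAe/\mathcal L+x_j^\perp$, where the $x_j^\perp$ are i.i.d. centered Gaussians independent of the residuals. Hence
$$\tilde x=\tilde r\,Ae/\mathcal L+\sum_j(r_j/\tilde r)\,x_j^\perp .$$
The coefficients $r_j/\tilde r$ form a unit vector, so the last sum has the law of $x_1^\perp$ and is independent of $\tilde r$. This gives the representation in (ii). The norm bound uses $\|e\|_A^2\le\mathcal L$.

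It also shows that, given $\tilde r$, the vector $\tilde x$ has the law of $x_1$ given $r_1=\tilde r$. On $(0,\infty)$, the density of $\tilde r$ is that of $r_1$ times a constant multiple of $(\tilde r^2/\mathcal L)^{(b-1)/2}$. Finally, $(x_1,r_1)$ has density $(2\pi)^{-1/2}\exp(-(x^\top e-r)^2/2)$ with respect to $\mathcal N(0,A)\otimes\mathrm{Leb}$. This proves (i). ∎

In the *hinted experiment*, each nonempty batch comes with a conditionally independent hint $\lambda_{t,i}\sim\chi^2_{b_{t,i}-1}/\mathcal L_i(\theta_t)$. This is the latent variable of the Gaussian scale-mixture representation of Student's density (Andrews and Mallows, 1974). The *transcript* consists of the observations, the hints and the method's internal randomness.

**Lemma A.2.** *For any method in the hinted experiment, the law of $\theta_{\rm gt}$ given the transcript before step $t$ is $\mathcal N(\mu_t,P_t^{-1})$, where $\mu_0=0$, $P_0=dI$ and*
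$$P_{t+1}=P_t+\sum_i\big(\tilde x_{t,i}\tilde x_{t,i}^\top+\lambda_{t,i}A_i\big).$$
*If Algorithm 1 uses the hints in place of its own draws, then $\theta_t=\mu_t$ for all $t$.*

*Proof.* For $b\ge2$, a hint has density proportional to $\mathcal L^{(b-1)/2}\lambda^{(b-3)/2}e^{-\lambda\mathcal L/2}$. Multiplying by the density in Lemma A.1 cancels the powers of $\mathcal L$. As a function of $e=\theta_t-\theta_{\rm gt}$, the likelihood of a batch and its hint is therefore proportional to
$$\exp\!\big(-\tfrac12(\tilde x^\top e-\tilde r)^2-\tfrac\lambda2\|e\|_A^2\big).$$
This also holds for $b=1$, with $\lambda=0$. The method's choices contribute no factor depending on $\theta_{\rm gt}$, so Bayes' rule gives the first claim.

If $\theta_t=\mu_t$, completing the square gives $\mu_{t+1}=\mu_t-P_{t+1}^{-1}X\tilde{\mathbf r}$, where $X$ has columns $\tilde x_{t,i}$ and $\tilde{\mathbf r}=(\tilde r_{t,i})_i$. By Woodbury's identity, $P_{t+1}^{-1}X=W_tX(I+\Gamma)^{-1}$ with $\Gamma=X^\top W_tX$. Dividing the $i$th equation of Step 4 by $\tilde r_{t,i}$ gives
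$$(I+\Gamma)\,(w_{t,i}\tilde r_{t,i})_i=\tilde{\mathbf r}.\tag{5}$$
Hence Step 5 produces $\mu_{t+1}$. ∎

Next, we establish the stability of (3). For $v\in\mathbb R_+^K$, put $M(v)=(dI+\sum_iv_iA_i)^{-1}$. For $F\in\mathcal F$, the function $\operatorname{tr}FM(v)$ is nonincreasing and $(\kappa^2/d)$-Lipschitz in each $v_i$. Let $m_i(t)$ count the nonempty batches of domain $i$ before step $t$. With coordinatewise division, (3) reads
$$M_t=M\big(u(t)+m(t)/L(t)\big),\qquad u_i(t)=\sum_{k<t}\frac{(b_{k,i}-1)_+}{L_i(k)}.$$

**Lemma A.3.** *Let $0\preceq G,G'\preceq I/d$, and put $\ell_i=1+\operatorname{tr}A_iG$ and $\ell_i'=1+\operatorname{tr}A_iG'$. Suppose that for some $u,m\in\mathbb R_+^K$, some $\eta\ge0$ and all $F\in\mathcal F$,*
$$\operatorname{tr}FG\le\operatorname{tr}FM(u+m/\ell)+\eta,\qquad \operatorname{tr}FG'\ge\operatorname{tr}FM(u+m/\ell')-\eta .$$
*Then $\operatorname{tr}FG'\ge\operatorname{tr}FG-C\eta$ for all $F\in\mathcal F$. Moreover, (3) has a unique solution.*

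*Proof.* Let $\rho=\min\{1,\min_i\ell_i'/\ell_i\}$. Since $u+m/\ell'\le(u+m/\ell)/\rho$ and $M(v/\rho)\succeq\rho M(v)$, we get
$$\operatorname{tr}FG'\ge\rho\operatorname{tr}FG-2\eta.$$
If $\rho<1$, take $F=A_i$ for a minimizing index. Then $\rho\ell_i-1\ge\rho(\ell_i-1)-2\eta$, so $1-\rho\le2\eta$. The bound follows because $\operatorname{tr}FG\le\kappa$.

For each $t$ in turn, Brouwer's theorem on $[1,\kappa]^K$ gives a solution $L(t)$ of (3). The case $\eta=0$ gives uniqueness. ∎

We also need a deterministic equivalent. It is of a standard type (see Wagner et al., 2012), and we include a proof to obtain a uniform rate.

**Lemma A.4.** *Let $z_{ij}$, for $i\le K$ and $j\le n$, be independent standard Gaussian vectors, and let $x_{ij}=A_i^{1/2}z_{ij}$. For $m\in\{0,\dots,n\}^K$ and $u\in[0,n+d]^K$, put*
$$G=\Big(dI+\sum_iu_iA_i+\sum_i\sum_{j\le m_i}x_{ij}x_{ij}^\top\Big)^{-1},\qquad \ell_i=1+\operatorname{tr}A_iG.$$
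*For $F\in\mathcal F$, the function $\operatorname{tr}FG$ is $(C/d)$-Lipschitz in $u$ and in the array $(z_{ij})$, for the Euclidean norm. It is likely that $\operatorname{tr}FG=\operatorname{tr}FM(u+m/\ell)+O(\delta)$ for all $m$, $u$ and $F\in\mathcal F$.*

*Proof.* The derivative in $u_i$ is $-\operatorname{tr}(FGA_iG)=O(1/d)$. The gradient in $z_{ij}$, for $j\le m_i$, is $-2A_i^{1/2}GFGx_{ij}$. Since $G(\sum x_{ij}x_{ij}^\top)G\preceq G$, the squared norms of these gradients sum to at most $4\kappa\operatorname{tr}(GFGFG)\le4\kappa^3/d^2$.

Fix $(m,u)$, and put $\bar\ell=\mathbb E\ell$ and $M^\circ=M(u+m/\bar\ell)$. Let $G_{ij}$ be $G$ with $x_{ij}$ omitted. The resolvent and Sherman–Morrison identities give
$$\operatorname{tr}F(G-M^\circ)=\sum_i\sum_{j\le m_i}\left[\frac{\operatorname{tr}(A_iGFM^\circ)}{\bar\ell_i}-\frac{x_{ij}^\top G_{ij}FM^\circ x_{ij}}{1+x_{ij}^\top G_{ij}x_{ij}}\right].$$
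Condition on $G_{ij}$ in the second fraction. Its numerator has mean $\operatorname{tr}(A_iG_{ij}FM^\circ)=O(1/d)$ and standard deviation $O(d^{-3/2})$. Its denominator is at least $1$, with mean $1+\operatorname{tr}A_iG_{ij}$ and standard deviation $O(d^{-1/2})$.

The matrix $G_{ij}-G$ has rank at most one and norm at most $1/d$. Replacing $G_{ij}$ by $G$ therefore changes the two means by $O(d^{-2})$ and $O(1/d)$. Also, $\ell_i$ has standard deviation $O(1/d)$ by the Lipschitz bound. So each bracket has expectation $O(d^{-3/2})$, and $\mathbb E\operatorname{tr}FG=\operatorname{tr}FM^\circ+O(d^{-1/2})$.

By Gaussian concentration, it is likely that $\operatorname{tr}FG$ and all $\ell_i$ are within $\delta$ of their means. Replacing $\bar\ell$ by $\ell$ in $M^\circ$ then costs $O(\delta)$. A union bound covers all $m$ and all integer $u$, and the Lipschitz bound covers the remaining $u$. ∎

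We can now track the posterior of an arbitrary method.

**Lemma A.5.** *For any method in the hinted experiment, it is likely that for all $t\le T$ and $F\in\mathcal F$,*
$$\|\theta_t-\theta_{\rm gt}\|_F^2\ge\operatorname{tr}FP_t^{-1}-\delta,\qquad \operatorname{tr}FP_t^{-1}\ge\operatorname{tr}FM_t-C\delta .\tag{6}$$
*If $\theta_t=\mu_t$ for all $t$, it is likely that these three quantities are within $O(\delta)$ of each other.*

*Proof.* Since $P_t^{-1}\preceq I/d$, the first inequality follows from Lemma A.2, (An) and (HW). If $\theta_t=\mu_t$, then (HW) gives a two-sided bound.

Generate the $j$th nonempty batch of domain $i$ from $z_{ij}$ as in Lemma A.1(ii). This gives the correct law, because an unused $z_{ij}$ is independent of $\theta_{\rm gt}$ and of everything generated earlier. Put $\hat u_i(t)=\sum_{k<t}\lambda_{k,i}$. Apply (Ch) in a filtration that includes $\theta_{\rm gt}$. It is likely that, for all $t$ and $i$,
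$$\sum\|\tilde z_{ij}-z_{ij}\|^2\le Cd,\qquad \Big|\hat u_i(t)-\sum_{k<t}\frac{(b_{k,i}-1)_+}{\mathcal L_i(\theta_k)}\Big|\le\delta d,\tag{7}$$
where the first sum runs over all batches used. In particular, $\hat u_i(t)\le n+d$.

The matrix $P_t^{-1}$ is the matrix $G$ of Lemma A.4 at $(m(t),\hat u(t))$, with $\tilde z$ in place of $z$. By (7) and the Lipschitz bound, this replacement changes each trace by $O(d^{-1/2})$. Writing $\ell_i(t)=1+\operatorname{tr}A_iP_t^{-1}$, it is therefore likely that
$$\operatorname{tr}FP_t^{-1}=\operatorname{tr}FM\big(\hat u(t)+m(t)/\ell(t)\big)+O(\delta)\quad\text{for all }t,F.\tag{8}$$

Let $\Delta_t=\max_{F\in\mathcal F}(\operatorname{tr}FM_t-\operatorname{tr}FP_t^{-1})_+$. All losses are at least $1$, so the first inequality of (6) gives $1/\mathcal L_i(\theta_k)\le1/L_i(k)+\delta+\Delta_k$. By (7),
$$\hat u_i(t)\le u_i(t)+C\delta d+\sum_{k<t}B_k\Delta_k .$$
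Insert this into (8), and apply Lemma A.3 with $G=M_t$ and $G'=P_t^{-1}$. The result is
$$\Delta_t\le C\delta+\frac Cd\sum_{k<t}B_k\Delta_k .$$
The discrete Gronwall inequality gives $\Delta_t\le C\delta e^{Cn/d}=O(\delta)$.

If $\theta_t=\mu_t$, define $\Delta_t$ using the opposite difference. The two-sided loss bound gives $\hat u_i(t)\ge u_i(t)-C\delta d-\sum_{k<t}B_k\Delta_k$. Lemma A.3 with $G$ and $G'$ exchanged yields the same recursion. ∎

The next lemma identifies the loss weights. Define
$$\mathcal E=\max_t\frac{\sum_i\tilde r_{t,i}^2\,\big(w_{t,i}L_i(t)-1\big)^2}{\sum_i\tilde r_{t,i}^2},$$
where the maximum is over nonempty steps. In the original units, $\tilde r_{t,i}^2=\hat L_{t,i}/\sigma_i^2$.

**Lemma A.6.** *If Algorithm 1 uses the hints, it is likely that $\mathcal E\le C\delta^2$.*

*Proof.* Fix $t$, condition on the earlier transcript, and drop the index $t$. Then $e=\theta-\theta_{\rm gt}\sim\mathcal N(0,P^{-1})$. Put
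$$\beta_i=b_i/\ell_i,\qquad \nu_i=\tilde r_i/\mathcal L_i,\qquad \bar W=\Big(P+\sum_i\beta_iA_i\Big)^{-1}.$$
All the following estimates are likely. By (HW), $\mathcal L_i=\ell_i+O(\delta)$. By (Ch), both $\lambda_i$ and $\nu_i^2$ equal $\beta_i+O(\delta d)$. Hence $\|W-\bar W\|=O(\delta/d)$.

Lemma A.1(ii) gives
$$\tilde x_i=x_i+\nu_iA_ie-r_iA_ie/\mathcal L_i,$$
where the $x_i\sim\mathcal N(0,A_i)$ are independent of each other and of $e$. The first two terms have norm $O(\sqrt d)$. The third has norm $O(\delta\sqrt d)$, because $r_i/\sqrt{\mathcal L_i}$ is standard normal. Applying (HW) to quadratic forms in $(x_1,\dots,x_K,\sqrt d\,e)$, and using $\nu_i=O(\sqrt d)$, we obtain
$$\Gamma_{ij}=\mathbf 1_{i=j}\operatorname{tr}A_i\bar W+\nu_i\nu_j\operatorname{tr}(A_i\bar WA_jP^{-1})+O(\delta).$$
The last trace is $O(1/d)$, and $\bar W(\sum_j\beta_jA_j)P^{-1}=P^{-1}-\bar W$. Therefore
$$\big((I+\Gamma)\nu\big)_i=\nu_i\ell_i+O(\delta\|\nu\|)=\tilde r_i+O(\delta\|\nu\|).$$
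Compare this with (5). Since $\Gamma\succeq0$ and $\|\nu\|\le\|\tilde{\mathbf r}\|$,
$$\sum_i\tilde r_i^2\,(w_i-1/\mathcal L_i)^2\le C\delta^2\|\tilde{\mathbf r}\|^2.$$
Finally, $\mathcal L_i=L_i(t)+O(\delta)$ by Lemma A.5. A union bound over $t$ completes the proof. ∎

It remains to remove the hints. Fix deterministic batch sizes. Let $\mathbb P$ be the joint law of $\theta_{\rm gt}$, the observations and the $\lambda_{t,i}$ when Algorithm 1 uses the hints. Let $\mathbb P'$ be their law when it uses its own draws.

**Lemma A.7.** $\mathrm{KL}(\mathbb P'\|\mathbb P)\le C$. *Moreover, for $t\le T$ and $F\in\mathcal F$, the variable $D_{t,F}=\|\theta_t-\theta_{\rm gt}\|_F^2-\operatorname{tr}FP_t^{-1}$ satisfies $\mathbb E'|D_{t,F}|\le C/\sqrt d$.*

*Proof.* Let $h_t$ be the divergence between the two laws of $\theta_{\rm gt}$ and the history before step $t$, so $h_0=0$. Put $\psi(x)=\min(|x|,x^2)$. Under $\mathbb P$, Lemma A.2 and (HW) give $\mathbb E\,e^{cd\,\psi(D_{t,F})}\le C$. By (DV),
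$$\mathbb E'\psi(D_{t,F})\le C(h_t+1)/d .$$
Given $\theta_{\rm gt}$ and the history, the two laws of step $t$ differ only in the scales of the $\lambda_{t,i}$. For $\ell,\mathcal L\ge1$, the inequality $\log x\ge1-1/x$ gives
$$\mathrm{KL}\big(\chi_k^2/\ell\,\big\|\,\chi_k^2/\mathcal L\big)=\frac k2\Big(\frac{\mathcal L}\ell-1-\log\frac{\mathcal L}\ell\Big)\le\frac k2\,\frac{(\mathcal L-\ell)^2}{\mathcal L\ell}\le\frac k2\,\psi(\mathcal L-\ell).$$
Since $\mathcal L_i(\theta_t)-\ell_i(t)=D_{t,A_i}$, the chain rule yields
$$h_{t+1}+1\le(1+CB_t/d)(h_t+1).$$
Thus $h_T\le e^{Cn/d}$. The last claim follows from $|x|\le\psi(x)+\sqrt{\psi(x)}$ and Jensen's inequality. ∎

These lemmas combine into the main result.

**Theorem A.8 (Formal).** *Assume (2), fix $0\preceq Q\preceq I$, and put $\delta_d=\sqrt{\log d/d}$.*

*(a) For every first-order method, with probability at least $1-1/d$,*
$$\|\theta_t-\theta_{\rm gt}\|_Q^2\ge\operatorname{tr}(QM_t)-C\delta_d\quad\text{for all }t\le T,$$
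*where $M_t$ is computed from the realized batch sizes.*

*(b) For deterministic batch sizes, Algorithm 1 satisfies*
$$\max_{t\le T}\,\mathbb E\Big|\|\theta_t-\theta_{\rm gt}\|_Q^2-\operatorname{tr}(QM_t)\Big|\le C\delta_d,\qquad \mathbb E\min(1,\mathcal E)\le C\delta_d^2 .$$

*Proof.* (a) A first-order method can be run in the hinted experiment by ignoring the hints. Apply Lemma A.5 with $\delta$ a sufficiently large multiple of $\delta_d$. If this multiple exceeds $1$, the claim is trivial because $\operatorname{tr}QM_t\le1$.

(b) Let $Y$ be either $|\operatorname{tr}Q(P_t^{-1}-M_t)|$ or $\min(1,\sqrt{\mathcal E})$, so that $Y\in[0,1]$. By Lemmas A.5 and A.6,
$$\mathbb P(Y>C\delta)\le Cd^Ce^{-c\delta^2d}\quad\text{for all }\delta\in[d^{-1/2},1].$$
Integrating this tail gives $\mathbb E\,e^{c'dY^2}\le Cd^C$ under $\mathbb P$, for a small constant $c'>0$. By (DV) and Lemma A.7, $\mathbb E'Y^2\le C\delta_d^2$. Together with $\mathbb E'|D_{t,Q}|\le C/\sqrt d$, this proves both bounds. ∎

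### A.2 Proofs of Theorem 4.1

Fix deterministic batch sizes and weights $w_{t,i}\ge0$. Define $N_0=I/d$ and
$$N_{t+1}^{-1}=N_t^{-1}+H_tS_t^+H_t,\qquad H_t=\sum_ib_{t,i}w_{t,i}A_i,\qquad S_t=\sum_ib_{t,i}w_{t,i}^2L_i^w(t)A_i,$$
where $L_i^w(t)=1+\operatorname{tr}A_iN_t$ and $S_t^+$ is the pseudoinverse. The matrices $H_t$ and $S_t$ have the same range. The following result needs no bound on $n$.

**Theorem A.9 (Formal).** *Let $e_t=\theta_t-\theta_{\rm gt}$ and $\gamma=d/(d-\kappa+1)$.*

*(a) Every linear method with weights $w$ has $\mathbb E\,e_te_t^\top\succeq N_t$. One such method has $\mathbb E\,e_te_t^\top\preceq\gamma N_t$ for all $t$.*

*(b) For all weights, $N_t\succeq\bar M_t$. Inverse-loss SGD has $\mathbb E\,e_te_t^\top\preceq\gamma\bar M_t$.*

*(c) If each nonempty batch is enlarged by $\lceil\kappa-1\rceil$, inverse-loss SGD has $\mathbb E\,e_te_t^\top\preceq\gamma M_t$, where $M_t$ refers to the original batch sizes.*

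*Proof.* (a) Write $\sum_iw_{t,i}g_{t,i}=H_te_t+\zeta_t$. Given $\theta_{\rm gt}$ and the past, $\zeta_t$ is centered. By the Gaussian fourth-moment formula, its conditional covariance is
$$\sum_ib_{t,i}w_{t,i}^2\big(\mathcal L_i(\theta_t)A_i+A_ie_te_t^\top A_i\big).$$
Put $o_k=H_k\theta_{\rm gt}-\zeta_k$. The weighted gradient equals $H_k\theta_k-o_k$, so (1) implies $\theta_t=\sum_{k<t}J_ko_k$ for deterministic matrices $J_k$ depending on $t$.

Assume the lower bound before time $t$. Then $\mathbb E\zeta_k\zeta_k^\top\succeq S_k$ for $k<t$. The $\zeta_k$ are uncorrelated with each other and with $\theta_{\rm gt}$, so $\mathbb E\,e_te_t^\top\succeq UU^\top$ for the block row matrix
$$U=\Big[\big(I-\textstyle\sum_kJ_kH_k\big)N_0^{1/2},\ (J_kS_k^{1/2})_{k<t}\Big].$$
Let $V=\big[N_0^{-1/2},\ (H_k(S_k^+)^{1/2})_{k<t}\big]$. Then $UV^\top=I$ and $VV^\top=N_t^{-1}$. Hence
$$UU^\top\succeq UV^\top(VV^\top)^{-1}VU^\top=N_t.$$

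For the upper bound, use $\theta_{t+1}=\theta_t-N_{t+1}H_tS_t^+\sum_iw_{t,i}g_{t,i}$. This gives
$$e_{t+1}=N_{t+1}\big(N_t^{-1}e_t-H_tS_t^+\zeta_t\big).$$
Suppose $\mathbb E\,e_te_t^\top\preceq\gamma N_t$. Since $A_iN_tA_i\preceq\frac{\kappa-1}dA_i$ and
$$1+\gamma\big(L_i^w(t)-1\big)+\gamma\,\frac{\kappa-1}d=\gamma L_i^w(t),$$
we have $\mathbb E\zeta_t\zeta_t^\top\preceq\gamma S_t$. It follows that $\mathbb E\,e_{t+1}e_{t+1}^\top\preceq\gamma N_{t+1}$.

(b) Dropping the index $t$, the block matrix
$$\sum_ib_i\begin{pmatrix}w_i^2L_i^w&w_i\\ w_i&1/L_i^w\end{pmatrix}\otimes A_i$$
is positive semidefinite. Its Schur complement gives $HS^+H\preceq\sum_ib_iA_i/L_i^w$. If $N_t\succeq\bar M_t$, then $L_i^w(t)\ge\bar L_i(t)$, and so $N_{t+1}\succeq\bar M_{t+1}$. For the weights $1/\bar L_i(t)$, we have $H_t=S_t$ and $N_t=\bar M_t$. The weighted gradient lies in the range of $H_t$, so the method in (a) is exactly (4).

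(c) Use primes for the enlarged batches, and suppose $\bar M_k'\preceq M_k$ for $k<t$. Since $L_i(k)\le\kappa L_i(t)$,
$$\frac{b_{k,i}+\lceil\kappa-1\rceil}{\bar L_i'(k)}\ge\frac{b_{k,i}-1+\kappa}{L_i(k)}\ge\frac{b_{k,i}-1}{L_i(k)}+\frac1{L_i(t)} .$$
Comparing (3) with (4) gives $\bar M_t'\preceq M_t$. Now apply (b). ∎

### A.3 Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* By Theorem A.8, it suffices to find the limit of $R_t=\operatorname{tr}M_t$. Equation (3) becomes
$$\frac1{R_t}=1+\frac1d\Big(\frac t{s+R_t}+\sum_{k<t}\frac{b-1}{s+R_k}\Big).$$
In one step, $u(t)$ and $m(t)$ change by at most $b$, so Lemma A.3 gives $|R_{t+1}-R_t|\le Cb/d$. Regard $R_t$ as a function of $\alpha=bt/d$. By the Arzelà–Ascoli theorem it has Lipschitz subsequential limits, and each satisfies
$$\frac1{R(\alpha)}=1+\frac\alpha{b(s+R(\alpha))}+\Big(1-\frac1b\Big)\int_0^\alpha\frac{da}{s+R(a)}.$$
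Differentiating gives, almost everywhere,
$$\big[\alpha(s+R)^{-1/b}\big]'=(s+R)^{1-1/b}\,(1/R)'.$$
Integrating from $R(0)=1$ gives $\alpha=f(R)$, where $f$ is the right side of the stated equation.

For $x\ge R$ we have $s+x\le(s+R)x/R$, which implies $f(R)<b(s+R)/R$. Hence
$$f'(R)=\frac{f(R)}{b(s+R)}-\frac{s+R}{R^2}<0,$$
and the limit is unique. As $s\to0$, $f(R)\to b(1-R^{1/b})$, which gives the last claim by monotonicity. ∎

*Proof of Theorem 5.2.* Let $B=\sum_ib_i$ and $p_i=b_i/B$. In normalized units, put $a_i\propto w_ip_i/s_i$ with $\sum_ia_i=1$. Writing $N_t=R_tI/d$, the recursion for $N_t$ becomes
$$\frac1{R_{t+1}}=\frac1{R_t}+\frac B{d\,V_a(R_t)},\qquad V_a(R)=\sum_i\frac{a_i^2(s_i+R)}{p_i}.$$
By Theorem A.9 and convergence of Riemann sums, reaching risk $\varepsilon$ takes
$$(1+o(1))\,d\int_\varepsilon^1V_a(R)\,\frac{dR}{R^2}$$
examples. For inverse-loss weights, $V_a$ is replaced by
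$$V^*(R)=\min_aV_a(R)=\Big(\sum_i\frac{p_i}{s_i+R}\Big)^{-1}.$$

(a) Aitken weights have $a_i\propto p_i/s_i$. With $L_i=1+R/s_i\in[1,\kappa]$,
$$\frac{V_a(R)}{V^*(R)}=\Big(\sum_ia_iL_i\Big)\Big(\sum_i\frac{a_i}{L_i}\Big).\tag{9}$$
Kantorovich's inequality bounds this by $(1+\kappa)^2/(4\kappa)$.

For sharpness, take two domains with $s_1=1/(\kappa-1)$ and $s_2=s_1p_2/p_1$, and let $p_1\to0$. Then $a_1=a_2=1/2$, and (9) tends uniformly to $(1+L_1)^2/(4L_1)$. This is at least $\kappa\varepsilon/4$ on $[\varepsilon,1]$, and it tends to the Kantorovich constant as $\varepsilon\to1$.

(b) In this part all implied constants are absolute. Let $R$ be random with density proportional to $R^{-2}$ on $[\varepsilon,1]$, and let $\bar R=\mathbb ER$. Since $V_a$ is affine, the overhead of the best constant weights is $V^*(\bar R)/\mathbb EV^*(R)$. With $\Lambda=\log(1/\varepsilon)$, direct integration gives, uniformly in $h\in[\varepsilon,1]$ as $\varepsilon\to0$,
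$$\bar R=\frac{\varepsilon\Lambda}{1-\varepsilon},\qquad \mathbb E\min(R,h)=\varepsilon\big(\log(h/\varepsilon)+O(1)\big).$$

The function $V^*$ is positive, concave and nondecreasing on $[0,\infty)$. Thus $V^*(R)\ge V^*(\bar R)\min(1,R/\bar R)$, and the overhead is at most $\bar R/\mathbb E\min(R,\bar R)$. This bound is at most $1/\varepsilon$, and it equals $(1+o(1))\Lambda/\log\Lambda$ as $\varepsilon\to0$. That proves the upper bound for $\varepsilon\ge1/(\kappa\log\kappa)$. For smaller $\varepsilon$, the inequality $V^*(\bar R)\le(1+\kappa\bar R)V^*(0)$ shows that the overhead is $O(1)$.

For the lower bound, take two domains with
$$\varepsilon=s_1=\frac1{\kappa-1},\qquad s_2=\frac{hp_2}{p_1},\qquad h=\varepsilon\Lambda\log\Lambda.$$
As $p_1\to0$, uniformly on $[\varepsilon,1]$,
$$p_1V^*(R)\to\Big(\frac1{\varepsilon+R}+\frac1h\Big)^{-1}.$$
As $\kappa\to\infty$, the value of this limit at $\bar R$ is $(1+o(1))\varepsilon\Lambda$. Its expectation is at most $\varepsilon+\mathbb E\min(R,h)=(1+o(1))\varepsilon\log\Lambda$. The ratio is therefore at least $(1+o(1))\log\kappa/\log\log\kappa$. ∎
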